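# Activity Times, Switching, and Exact Controllability for the Wave Equation on a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the wave equation on a compact metric graph of total length $L$, with an integrable potential and finitely many vertex controls which together give exact controllability in some time. We determine, apart from cases of equality, how long each control must be switched on. The answer is a finite system of linear inequalities, given by densities of eigenfunctions of the Laplacian. Any durations satisfying them strictly can be realized by switching each control on only once, on suitably placed disjoint intervals. Moreover, one control at a time gives exact controllability in every time greater than $2L$, and in no time less than $2L$. The inequalities are computed for the lasso graph and for graphs with rationally independent edge lengths.

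## 1 Introduction

Exact controllability of the wave equation on a metric graph usually requires several controls. With boundary controls, a tree is exactly controllable when all but one of its boundary vertices are used, while a graph with cycles never is; see [AI], [DZ], and, for distributed controls, [ADJL]. Avdonin, Edward and Zhao [AEZ] overcame this obstruction for the lasso, a ring of length $2a$ with an attached edge of length $l$, by adding a control at the interior vertex. Their two controls give exact controllability in time $2(a+l)$. They showed that neither suffices alone, although one may give spectral controllability in times greater than twice the total length. Controls of the same kinds on general graphs are constructed in [AZ], [AE].

In these works all the controls are available on a common time interval. The lasso suggests another question. Both controls are needed, but *for how long is each of them needed?* In particular, can one device, moved once between the two vertices, give exact controllability in a time close to twice the total length? We answer these questions for an arbitrary compact graph.

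The closest result known to us is that of Agresti, Andreucci and Loreti [AAL]. For a single string without potential, they characterized the time sets on which observation at the two ends suffices, by a covering condition on a circle. That condition rests on the periodicity of the waves, which a general graph lacks. Switching controls are also studied in [Gu], [Zu], and switching feedback on star graphs in [GS].

We now fix notation. Let $\Omega$ be a connected graph with finitely many edges and total length $L<\infty$, and let $q\in L^1(\Omega)$ be real. Put $\mathcal H=L^2(\Omega)$, and let $\mathcal H^1$ be the space of continuous functions on $\Omega$ that are $H^1$ on each edge. Let $B$ be the set of directed edges, two for each edge. We identify $b\in B$ with $(0,l_b)$ and write $b\sim v$ if $b$ starts at $v$. The restriction of $u$ to $b$ is $u_b$, and $\partial u_b(v)$ is its outward derivative at $v$.

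The controls are indexed by $J=\{1,\dots,m\}=J_N\sqcup J_D$. A Neumann control $j\in J_N$ acts at a vertex $v_j$. A Dirichlet control $j\in J_D$ acts at an interior vertex $v_j$, on a directed edge $b_j\sim v_j$. The system is

$$u_{tt}-u_{xx}+q(x)u=0\quad\text{on the edges},\tag{1.1}$$

$$\sum_{b\sim v}\partial u_b(v,t)=\sum_{j\in J_N,\ v_j=v}f_j(t),\tag{1.2}$$

$$u_b(v,t)-\sum_{j\in J_D,\ b_j=b}f_j(t)\quad\text{is the same for all }b\sim v.\tag{1.3}$$

Without controls, (1.2) and (1.3) are the Kirchhoff–Neumann (KN) conditions.

A *schedule* is a family $E=(E_1,\dots,E_m)$ of bounded measurable subsets of $\mathbb R$. Let $\mathcal F(E)$ be the space of controls with $f_j\in L^2(\mathbb R)$ for $j\in J_N$, $f_j\in H^1(\mathbb R)$ for $j\in J_D$, and $f_j=0$ a.e. outside $E_j$. The system is at rest before the controls start. We call $E$ *exact* if, for $T\ge\sup\bigcup_jE_j$, the map
$$\mathcal F(E)\ni\mathbf f\mapsto (u,u_t)|_{t=T}\in\mathcal H^1\times\mathcal H$$
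is onto. The controls can then be bounded by a constant times the norm of the target. Exact schedules exist only under the following hypothesis.

**(H)** For some $T_0$, the schedule $E_1=\dots=E_m=(0,T_0)$ is exact.

Put $\gamma_j\varphi=\varphi(v_j)$ for $j\in J_N$ and $\gamma_j\varphi=\partial\varphi_{b_j}(v_j)$ for $j\in J_D$. Let $V_\omega$ be the space of solutions of $-\varphi''=\omega^2\varphi$ satisfying the KN conditions. For $S\subset J$ define

$$d(S)=\lim_{\Lambda\to\infty}\frac{2\pi}{\Lambda}\sum_{0<\omega\le\Lambda}\dim\{\varphi\in V_\omega:\ \gamma_i\varphi=0\text{ for all }i\notin S\}.\tag{1.4}$$

Thus $d(S)$ measures the modes that the controls outside $S$ do not see. We shall prove that the limit exists. It does not involve $q$, and $d(J)=2L$ by Weyl's law. For a vector $x$ we write $x(S)=\sum_{j\in S}x_j$.

**Problem 1.** Which durations $\tau_j=|E_j|$ occur in exact schedules?

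The following theorem is the main result.

**Theorem 1.** *Assume (H), and let $\tau\in\mathbb R^m$ satisfy*
$$\tau(S)>d(S)\quad\text{for every nonempty }S\subset J.\tag{1.5}$$
*Then there is $R>0$ such that, for any prescribed times $t^0_1,\dots,t^0_m$, there is an exact schedule of intervals*
$$E_j=(\alpha_j,\alpha_j+\tau_j),\qquad |\alpha_j-t^0_j|\le R.$$
*In particular, the intervals can be chosen disjoint, in any prescribed order, and arbitrarily far apart.*

The positions cannot in general be prescribed exactly; see Section 5.2. For certain durations, however, every position works.

**Problem 2.** How fast can the system be controlled if only one control acts at each moment?

**Theorem 2.** *Assume (H), number the controls in any order, and put*
$$\tau_j^*=d(\{j,\dots,m\})-d(\{j+1,\dots,m\}).$$
*Then $\tau^*_j\ge0$, $\tau^*(J)=2L$, and any bounded intervals with $|E_j|>\tau_j^*$ form an exact schedule. In particular, for every $T>2L$ the interval $(0,T)$ can be cut into $m$ consecutive intervals forming an exact schedule.*

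Both theorems are sharp, even if the controls may be switched infinitely often.

**Theorem 3.** *Every exact schedule satisfies $\sum_{j\in S}|E_j|\ge d(S)$ for all $S\subset J$. In particular, if $T<2L$, no schedule of disjoint subsets of $(0,T)$ is exact.*

Under (H), the closure of the set of durations in Problem 1 is therefore the polyhedron defined by $\tau(S)\ge d(S)$, $S\subset J$. We do not decide which of its boundary points are attained.

For the lasso, let $\gcd(a,l)$ be the largest number of which $a$ and $l$ are integer multiples, with $\gcd(a,l)=0$ if $a/l\notin\mathbb Q$.

**Corollary 1.** *On the lasso, let $f_1$ be the Neumann control at the boundary vertex and $f_2$ a Dirichlet control at one end of the ring, as in [AEZ, Problem 1]. Then (H) holds, and (1.5) reads*
$$\tau_1>2\gcd(a,l),\qquad \tau_2>2a,\qquad \tau_1+\tau_2>2l+4a.$$
*If $a/l$ is irrational, it suffices to use $f_2$ on any interval longer than $2l+4a$ and $f_1$ on any interval of positive length.*

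A *loop* is an edge joining a vertex to itself. For a loop $c$, let $J_c$ be the set of Dirichlet controls acting at its two ends.

**Corollary 2.** *Assume (H). Suppose that $\Omega$ has no vertices of degree two and that its edge lengths are rationally independent. Then (1.5) is equivalent to*
$$\tau_j>0\ \text{ for all }j,\qquad \tau(J_c)>l_c\ \text{ for all loops }c,\qquad \tau(J)>2L.$$
*If there are no loops, it suffices to use any one control on an interval longer than $2L$, and each of the others on an arbitrarily short interval.*

The proofs use a rank function which measures the independent information carried by a family of time windows. Its construction combines the selection of controllability indices in linear systems theory [Ka] with dimension averaged over Følner sets, as in [El]. The key step is Lemma 4, in which some windows slide past the others until length can be transferred to them. There is an analogy here with the search for a stable lattice in a diagonal orbit [So]. Necessary conditions of the same form as in Theorem 3 are known in multichannel sampling [VB], and we prove that theorem by the method of [La], [NO].

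Section 2 reduces the problem to a difference equation. The rank function is studied in Section 3. Section 4 proves Theorems 1 and 2 and the corollaries, and Section 5 contains the negative results.

## 2 Solution representations

### 2.1 Waves leaving the vertices

Let $X=\mathcal H^1\times\mathcal H$. For $\Psi\in X$, let $\psi$ solve (1.1) with KN conditions and $(\psi,\psi_t)|_{t=0}=\Psi$. The formulas below are derived for finite sums of eigenmodes and extend by density. Define the *outputs*
$$y_j=\gamma_j\psi_t\quad(j\in J_N),\qquad y_j=\gamma_j\psi\quad (j\in J_D),$$
and put $Y_E^q\Psi=(y_j|_{E_j})_{j\in J}$.

Let $w_b=\partial_t\psi_b-\partial_x\psi_b$ and $z_b(t)=w_b(0,t)$. The KN conditions give
$$\psi_t(v,t)=\frac1{\deg v}\sum_{c\sim v}z_c(t),\qquad \partial\psi_b(v,t)=\psi_t(v,t)-z_b(t).\tag{2.1}$$
Hence each output is a fixed linear combination of the $z_b$. With $\bar b$ the reverse of $b\sim v$, they also give
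$$z_b(t)=\frac2{\deg v}\sum_{c\sim v}w_{\bar c}(l_c,t)-w_{\bar b}(l_b,t)=:\sum_{c\in B}\sigma_{bc}\,w_c(l_c,t),$$
where $(\sigma_{bc})$ is an orthogonal matrix. Integrating $(\partial_t+\partial_x)w_b=-(q\psi)_b$ along characteristics, we obtain
$$z_b(t)=\sum_c\sigma_{bc}\Big(z_c(t-l_c)-\int_0^{l_c}(q\psi)_c(x,t-l_c+x)\,dx\Big),\tag{2.2}$$
$$z_b(-x)=w_b(x,0)+\int_0^x(q\psi)_b(\xi,\xi-x)\,d\xi,\qquad 0<x\le l_b.\tag{2.3}$$
Since $(\sigma_{bc})$ is invertible, (2.2) can be solved forward and backward, in steps of size $\min l_b$, from the values of $z_b$ on $[-l_b,0)$.

**Lemma 1.** *For every schedule, $Y_E^q:X\to\bigoplus_jL^2(E_j)$ is bounded, and $Y^q_E-Y^0_E$ is compact.*

*Proof.* Let $K$ be a compact interval. Bounded sets of data give solutions bounded in $C(K;\mathcal H^1)\cap C^1(K;\mathcal H)$, and hence precompact in $C(\Omega\times K)$. The integrals in (2.2) and (2.3) are bounded by $\|q\|_{L^1}\sup|\psi|$, so they depend compactly on $\Psi$. The term $w_b(x,0)$ depends boundedly on $\Psi$ and is independent of $q$. Finitely many steps of (2.2), followed by (2.1), complete the proof. $\Box$

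### 2.2 Duality

Let $\phi$ be an uncontrolled solution with data $\Phi\in X'=\mathcal H\times(\mathcal H^1)'$. The solution of (1.1)–(1.3) is defined by Green's identity
$$\int_\Omega(u_t\phi-u\phi_t)\Big|_{t=T}dx=-\sum_{j\in J_N}\int f_j\,\gamma_j\phi\,dt+\sum_{j\in J_D}\int f_j\,\gamma_j\phi\,dt.\tag{2.4}$$
Denote the right side, as a functional on $\mathcal F(E)$, by $D_E\Phi$. If $\phi=\psi_t$, it equals
$$-\sum_{j\in J_N}\int f_jy_j\,dt-\sum_{j\in J_D}\int f_j'y_j\,dt.\tag{2.5}$$
The map $\Psi\mapsto\Phi$ given by $\phi=\psi_t$ is an isomorphism between the closed subspaces of $X$ and $X'$ spanned by the modes with nonzero eigenvalue. These subspaces have finite codimension. By Lemma 1, $D_E$ is therefore bounded on $X'$, and each $\gamma_j\phi$ is a well-defined distribution in $t$. By (2.4), the schedule $E$ is exact if and only if $D_E$ is bounded below.

We call an operator *semi-Fredholm* if it is bounded below on a closed subspace of finite codimension. For an operator $A$, this is equivalent to an estimate $\|x\|\le C\|Ax\|+\|\mathcal Kx\|$ with $\mathcal K$ compact. The property survives compact perturbations. Such an operator has finite-dimensional kernel, and is bounded below if it is injective.

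**Lemma 2.** *a) If $E$ is exact, then $Y^0_E$ is semi-Fredholm.*

*b) If the $E_j$ are intervals and $Y^0_E$ is semi-Fredholm, then so is $D_E$.*

*Proof.* By Lemma 1 we may replace $Y^0_E$ by $Y_E^q$. For $j\in J_D$ we have $f_j'=0$ a.e. outside $E_j$. So (2.5) gives $\|D_E\Phi\|\le C\|Y^q_E\Psi\|$, which proves a). If $E_j$ is an interval, $f_j'$ ranges over all functions in $L^2(E_j)$ with mean zero. Hence
$$\|Y^q_E\Psi\|\le C\|D_E\Phi\|+C\sum_{j\in J_D}\Big|\int_{E_j}y_j\,dt\Big|,$$
which proves b). $\Box$

## 3 Ranks of time windows

### 3.1 The rank function

Let $Z$ be the space of all functions $z:\mathbb R\to\mathbb C^B$ satisfying
$$z_b(t)=\sum_c\sigma_{bc}z_c(t-l_c)\quad\text{for every }b\text{ and }t.$$
A *signal* is a linear combination $\eta$ of the components $z_b$. We regard its value at time $t$ as a linear functional $\eta[t]$ on $Z$. A linear relation among such functionals remains true when all the times are translated by the same amount.

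Fix a finitely generated dense subgroup $G\subset\mathbb R$ containing the edge lengths, with a $\mathbb Z$-basis $g_0>0,g_1,\dots,g_p$. Put
$$G_N=\mathbb Zg_0+\Big\{\sum_{k=1}^pn_kg_k:\ 0\le n_k<N\Big\},\qquad \nu_N=N^p/g_0 .$$
For a bounded interval $K$, equidistribution of irrational rotations gives $\#(K\cap G_N)/\nu_N\to|K|$. Also, for fixed $g\in G$, all but $o(\nu_N)$ of the points $t\in K\cap G_N$ satisfy $t+g\in G_N$.

Let $\eta_1,\dots,\eta_n$ be signals. For $\alpha,\beta\in\mathbb R^n$, the *family* $I=[\alpha,\beta)$ consists of the windows $I_j=[\alpha_j,\beta_j)$, which are empty when $\beta_j\le\alpha_j$. Scalars are added to vectors coordinatewise. Define
$$\rho(I)=\lim_{N\to\infty}\nu_N^{-1}\dim\operatorname{span}\{\eta_j[t]:\ 1\le j\le n,\ t\in I_j\cap G_N\},\qquad r=\sup_I\rho(I).$$

**Lemma 3.** *The limit exists, and $r\le2L$. For all $\alpha,\beta$ there is $\kappa\in[0,2L]^n$ such that*
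$$\rho[\alpha,\beta+s)=\sum_j\min\{\kappa_j,\ (\beta_j-\alpha_j+s)^+\}\quad\text{for all }s\in\mathbb R,\tag{3.1}$$
$$\rho[\alpha,\alpha+\kappa)=\sum_j\kappa_j=r.\tag{3.2}$$
*Moreover, for every $\epsilon>0$ and every $j$ there are $t_j\in(\alpha_j+\kappa_j,\alpha_j+\kappa_j+\epsilon)$ and a finite relation*
$$\eta_j[t_j]=\sum c_{j,i,t}\,\eta_i[t]\tag{3.3}$$
*in which $t\ge\alpha_i$ and $t-\beta_i\le t_j-\beta_j$, the last inequality being strict unless $i<j$.*

*Proof.* Order the pairs $(t,j)$ with $t\in G$, $t\ge\alpha_j$, lexicographically by $(t-\beta_j,j)$. Call $(t,j)$ *redundant* if $\eta_j[t]$ is a finite combination of the functionals of earlier pairs. By translation, $(t+g,j)$ is then redundant for every positive $g\in G$. Hence there is $\kappa_j\in[0,\infty]$ such that $(t,j)$ is redundant for $t>\alpha_j+\kappa_j$, and is not redundant for $t<\alpha_j+\kappa_j$. When $\kappa_j$ is finite, this gives (3.3), with all times in $G$.

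The functionals of nonredundant pairs are linearly independent. This proves the lower bound in (3.1) for the lower limit.

For the upper bound, take $j$ with $\kappa_j$ finite and $t\in G_N\cap[t_j,\beta_j+s)$. The translate of (3.3) by $t-t_j$ expresses $\eta_j[t]$ through earlier pairs in the family $[\alpha,\beta+s)$. Except for $o(\nu_N)$ values of $t$, all their times lie in $G_N$. Deleting the functionals so expressed does not change the span. Letting $N\to\infty$ and then $\epsilon\to0$ gives the upper bound. Thus the limit exists and (3.1) holds.

For $t\in G$ in a bounded set, the difference equation expresses $\eta_j[t]$ through functionals $z_b[t-g]$ with $t-g\in[-l_b,0)$, where $g$ ranges over a fixed finite subset of $G$. Discarding $o(\nu_N)$ exceptional times again, we find $\rho\le\sum_{b\in B}l_b=2L$. So the $\kappa_j$ are finite, and their sum is at most $2L$.

The first equality in (3.2) follows from independence. Finally, $\rho$ is monotone and invariant under translation by $G$, and every family has a translate inside $[\alpha,\beta+s)$ for large $s$. This gives $\sum\kappa_j=r$. $\Box$

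Write $r(S)$ for the value of $r$ when only the signals indexed by $S$ are used. We need four properties.

**(P1)** The function $\rho$ is monotone. Enlarging the windows by sets of total length $h$ increases $\rho$ by at most $h$. A common translation of all windows leaves $\rho$ unchanged.

**(P2)** If $I\subset I'$ and the same sets are added to both families, giving two new families of intervals, then $\rho(I')$ increases by no more than $\rho(I)$ does.

**(P3)** If the windows indexed by $S$ have length at least $2L$ and the others are empty, then $\rho=r(S)$.

**(P4)** If, in Lemma 3, $\beta_j-\alpha_j\ge2L+(\beta_i-\alpha_i)^+$ for all $j\in S$ and $i\notin S$, then $\kappa(S)=r(S)$.

The first two come from the corresponding properties of dimension. Translation invariance extends from $G$ to $\mathbb R$ by continuity. For (P3), apply Lemma 3 to the signals in $S$. For (P4), put $s=-\max_{i\notin S}(\beta_i-\alpha_i)^+$ in (3.1) and use (P3).

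### 3.2 Placing the windows

In this subsection the signals are the outputs $y_1,\dots,y_m$. A family is *free* if its rank equals its total length. By (P1), any family contained in a translate of a free family is free. A free family $[\alpha,\alpha+\kappa)$, $\kappa\ge0$, of rank $r(J)$ is a *basis*. By (3.2), bases exist with any prescribed left ends.

**Lemma 4.** *Let $[\alpha,\alpha+\kappa)$ be a basis, let $\emptyset\ne S\subsetneq J$, and suppose that $0<m\epsilon\le r(S)-\kappa(S)$. Then there is a basis $[\alpha',\alpha'+\kappa')$ with $|\alpha'_j-\alpha_j|\le5L$ for all $j$, such that*
$$\kappa'_j\ge\kappa_j\ \ (j\in S),\qquad\kappa'_i\le\kappa_i\ \ (i\notin S),\qquad \epsilon\le\kappa'(S)-\kappa(S)\le2m\epsilon .$$

*Proof.* Note that $\epsilon\le L$. Let $\chi$ be the indicator vector of $S$, and put $\alpha^n=\alpha-n\epsilon\chi$. We construct bases $[\alpha^n,\beta^n)$, with $\beta^n=\alpha^n+\kappa^n$ and $\kappa^0=\kappa$. Let $\kappa^{n+1}$ be the vector given by Lemma 3 for the pair $(\alpha^{n+1},\beta^n+\epsilon\chi)$. Then
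$$\rho[\alpha^{n+1},\beta^n+\epsilon\chi+s)=\sum_j\min\{\kappa_j^{n+1},\ (\kappa_j^n+2\epsilon\chi_j+s)^+\}.\tag{3.4}$$

For $s=0$, the family on the left contains the $n$th basis, so its rank is $r(J)=\kappa^{n+1}(J)$. Hence $\kappa^{n+1}\le\kappa^n+2\epsilon\chi$. For $s=-2\epsilon$, it is contained in $[\alpha^n-\epsilon,\beta^n-\epsilon)$, so it is free. Hence $\kappa_j^{n+1}\ge\kappa_j^n$ for $j\in S$. Thus the lengths are nondecreasing in $n$ on $S$, and nonincreasing off $S$.

Now take $s=-\epsilon$. Let $F_n$ be the family with windows $[\alpha_j^n,\beta_j^n)$ for $j\in S$ and $[\alpha_i,\beta_i^n-\epsilon)$ for $i\notin S$. It is free. The family in (3.4) is obtained from $F_n$ by adding the strips $[\alpha_j^{n+1},\alpha_j^n)$, $j\in S$. By (3.4), these strips increase $\rho(F_n)$ by at most $\kappa^{n+1}(S)-\kappa^n(S)$.

Let $M=\lceil4L/\epsilon\rceil$, so that $M\epsilon\le5L$. We claim that
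$$\Delta:=\kappa^M(S)-\kappa(S)\ge\epsilon .$$
Suppose instead that $\Delta<\epsilon$. Then $\beta^n\le\beta^0$ for all $n\le M$. Let $W_n$ have windows $[\alpha_j^n,\beta_j^0)$ for $j\in S$ and $[\alpha_i,\beta_i^0-\epsilon)$ for $i\notin S$. We have $W_0=F_0$ and $F_n\subset W_n$, and $W_{n+1}$ is obtained from $W_n$ by adding the same strips as above. Applying (P2) and summing over $n$ gives
$$\rho(W_M)\le\rho(F_0)+\Delta=r(J)-\sum_{i\notin S}\min\{\kappa_i,\epsilon\}+\Delta.\tag{3.5}$$

On the other hand, let $\lambda$ be the vector given by Lemma 3 for $(\alpha^M,\beta^0)$. The windows indexed by $S$ have length at least $4L$, so $\lambda(S)=r(S)$ by (P4). The family $[\alpha^M,\beta^0)$ contains a basis, so $\lambda_i\le\kappa_i$ for $i\notin S$. Since
$$\sum_{i\notin S}(\kappa_i-\lambda_i)=r(S)-\kappa(S)\ge m\epsilon,$$
some $i_0\notin S$ has $\lambda_{i_0}\le\kappa_{i_0}-\epsilon$. Formula (3.1) with $s=-\epsilon$ gives
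$$\rho(W_M)\ge\rho[\alpha^M,\beta^0-\epsilon)=r(J)-\sum_{i\notin S}\big(\lambda_i-(\kappa_i-\epsilon)^+\big)^+ .$$
Each term of the last sum is at most $\min\{\kappa_i,\epsilon\}$. For $i=i_0$ the term is zero, whereas $\min\{\kappa_{i_0},\epsilon\}=\epsilon$. Comparison with (3.5) yields $\Delta\ge\epsilon$, a contradiction.

To finish, take the first $n\le M$ with $\kappa^n(S)-\kappa(S)\ge\epsilon$. Each step adds at most $2(m-1)\epsilon$ to this difference, so the $n$th basis has the required properties. $\Box$

**Proposition 1.** *Suppose that $\delta>0$ and*
$$\tau(P)\ge r(J)-r(J\setminus P)+m\delta\quad\text{for every nonempty }P\subset J.$$
*Then for every $t^0\in\mathbb R^m$ there is a basis $[\alpha,\alpha+\kappa)$ such that, for all $j$,*
$$\kappa_j<\tau_j,\qquad|\alpha_j-t^0_j|\le R:=20Lm^3(|\tau|+2L)^2/\delta^2 .$$
*Here $|\tau|$ is the Euclidean norm.*

*Proof.* Start from a basis with left ends $t^0$, and put $\mu=\tau-\kappa$. Since $\mu(J)\ge m\delta$, some $\mu_j$ is at least $\delta$.

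Suppose that also some $\mu_i\le0$. Then $(0,\delta)$ contains an open interval of length $\delta/m$ containing none of the $\mu_j$. Let $S$ be the set of indices with $\mu_j$ above this interval, and let $P=J\setminus S$. Both sets are nonempty, and
$$r(S)-\kappa(S)=\tau(P)-\big(r(J)-r(S)\big)-\mu(P)\ge m\delta-(m-1)\delta=\delta .$$
Apply Lemma 4 with $\epsilon=\delta/(4m^2)$. Put $h=\kappa'-\kappa$ and $\Delta=h(S)=-h(P)$. The signs of the $h_j$ give
$$\mu\cdot h\ge\Delta\delta/m,\qquad |h|^2\le2\Delta^2\le\Delta\delta/m .$$
Therefore
$$|\tau-\kappa'|^2\le|\mu|^2-\Delta\delta/m\le|\mu|^2-\delta^2/(4m^3).$$
Initially $|\mu|\le|\tau|+2L$. So after at most $4m^3(|\tau|+2L)^2/\delta^2$ repetitions, all the $\mu_j$ are positive. Each repetition moves the left ends by at most $5L$. $\Box$

**Proposition 2.** *Let $\kappa_j^*=r(\{1,\dots,j\})-r(\{1,\dots,j-1\})$. Then $[\alpha,\alpha+\kappa^*)$ is a basis for every $\alpha\in\mathbb R^m$.*

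*Proof.* Add the windows one at a time. Before adding the $j$th, suppose that the earlier ones have been extended to length $4L$. Their rank is then $r(\{1,\dots,j-1\})$, by (P3). Apply Lemma 3 to $y_1,\dots,y_j$, with these extended windows and the $j$th window. By (P4) and (3.2), the last coordinate of the resulting vector is $\kappa_j^*$. So, by (3.1), adding the $j$th window increases the rank by $\kappa^*_j$.

By (P2), the increase is at least as large without the extension. Summing over $j$, we get $\rho[\alpha,\alpha+\kappa^*)\ge\kappa^*(J)=r(J)$. $\Box$

## 4 Exact controllability

### 4.1 Spectral preliminaries

We use two classical facts. The first is Weyl's law [BK, Sec. 3.7]:
$$\sum_{0<\omega\le\Lambda}\dim V_\omega=L\Lambda/\pi+O(1).$$
The second concerns a nonzero finite sum $\sum c_ke^{\mathrm i\theta_k\omega}$ whose real exponents $\theta_k$ lie in an interval of length $W$. Such a sum has at most $W\Lambda/(2\pi)+O(1)$ zeros in $(0,\Lambda]$, counted with multiplicity [Lg].

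**Lemma 5.** *The limit (1.4) exists, and $d(S)=2L-r(J\setminus S)$. Under (H), $d(\emptyset)=0$ and $r(J)=2L$.*

*Proof.* Take $q=0$ and $\psi=e^{\mathrm i\omega t}\varphi$ with $\varphi\in V_\omega$. Every signal then satisfies $\eta[t]=e^{\mathrm i\omega t}\eta[0]$. So the relations (3.3) take the form
$$Q(\omega)\,(\eta_j[0])_j=0,\qquad Q_{ji}(\omega)=\delta_{ji}e^{\mathrm i\omega t_j}-\sum_t c_{j,i,t}\,e^{\mathrm i\omega t}.$$

Let $Q_A$ be the principal submatrix with index set $A$. By the inequalities in Lemma 3, the exponents of $\det Q_A$ lie between $\sum_{j\in A}\alpha_j$ and $\sum_{j\in A}t_j$. The latter exponent arises only from the product of the leading diagonal terms, and has coefficient one. Since $\dim\ker Q_A(\omega)$ is at most the order of vanishing of $\det Q_A$ at $\omega$,
$$\limsup_{\Lambda\to\infty}\frac{2\pi}\Lambda\sum_{0<\omega\le\Lambda}\dim\ker Q_A(\omega)\le\kappa(A)+|A|\epsilon .\tag{4.1}$$

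Put $P=J\setminus S$, and let $V_\omega^S\subset V_\omega$ be the subspace appearing in (1.4). First use the signals $(y_j)_{j\in P}$. The map $\varphi\mapsto(y_j[0])_{j\in P}$ has kernel $V_\omega^S$ and takes values in $\ker Q(\omega)$. By (4.1) and (3.2),
$$\limsup_{\Lambda\to\infty}\frac{2\pi}\Lambda\sum_{0<\omega\le\Lambda}\big(\dim V_\omega-\dim V_\omega^S\big)\le r(P).$$

Next use the signals $(y_j)_{j\in P}$ together with $(z_b)_{b\in B}$. Take $\alpha=0$, $\beta_j=2L$ and $\beta_b=0$. By (P4), $\kappa(P)=r(P)$, so $\kappa(B)\le2L-r(P)$. For $\varphi\in V^S_\omega$ the outputs indexed by $P$ vanish, and hence $z(0)\in\ker Q_B(\omega)$. The map $\varphi\mapsto z(0)$ is injective by (2.1). Therefore
$$\limsup_{\Lambda\to\infty}\frac{2\pi}\Lambda\sum_{0<\omega\le\Lambda}\dim V_\omega^S\le2L-r(P).$$

By Weyl's law, the sum of the two normalized counts tends to $2L$. So each converges to its upper bound.

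Under (H), Lemma 2 shows that $Y^0_E$ has finite-dimensional kernel for some $E$. This kernel contains $(\varphi,\mathrm i\omega\varphi)$ for every $\varphi\in V_\omega^\emptyset$. Hence $d(\emptyset)=0$. $\Box$

### 4.2 Proofs of Theorems 1 and 2

**Proposition 3.** *Assume (H). If $[\alpha,\alpha+\kappa)$ is a basis and $\tau_j>\kappa_j$ for all $j$, then the schedule $E_j=(\alpha_j,\alpha_j+\tau_j)$ is exact.*

*Proof.* Choose $\epsilon>0$ with $\tau_j>\kappa_j+2\epsilon$ for all $j$. Put $\beta=\alpha+\tau-\epsilon$ and $E'_j=(\alpha_j,\beta_j)$. Let $\lambda$ be the vector given by Lemma 3 for $(\alpha,\beta)$. The family $[\alpha,\beta-\epsilon)$ contains a basis, so (3.1) gives $\alpha_j+\lambda_j\le\beta_j-\epsilon$. Thus the relations (3.3) can be chosen with $t_j<\beta_j$.

Take $q=0$, and let $\psi$ be a finite sum of modes. Translating (3.3), we obtain for all $s\ge0$
$$y_j(\beta_j+s)=\sum c\;y_i(\beta_i+s-\theta).$$
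The sum is finite, and its coefficients and delays $\theta$ do not depend on $s$ or $\psi$. In each term $\beta_i+s-\theta\ge\alpha_i$ and $\theta\ge0$, with $\theta>0$ unless $i<j$.

Choose $\theta_0>0$ smaller than all the positive delays. Taking $j=1,\dots,m$ in turn, we bound the $L^2$ norm of $y_j$ on $(\beta_j,\beta_j+\theta_0)$ by $C\|Y^0_{E'}\Psi\|$. Iterating, and using density, we get
$$\|Y^0_{E''}\Psi\|\le C\|Y^0_{E'}\Psi\|,\qquad E''_j=(t_*,t_*+T_0),\quad t_*=\max_i\alpha_i .$$
The schedule $E''$ is exact by (H). Lemma 2 now shows that $Y^0_{E''}$, $Y^0_{E'}$ and $D_{E'}$ are semi-Fredholm. Since $E'_j\subset E_j$, so is $D_E$.

It remains to prove that $D_E$ is injective, which we do by a compactness–uniqueness argument of the kind used in [BLR]. Let $D_E\Phi=0$, and let $\phi$ be the corresponding solution, now with the given potential $q$. For $0\le s\le\epsilon$, the data of $\phi(\cdot,\cdot+s)$ lie in the finite-dimensional space $\ker D_{E'}$. Hence there is a nontrivial identity
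$$\sum_kc_k\,\phi(x,t+s_k)=0,\qquad t\in\mathbb R,$$
with distinct $s_k\in[0,\epsilon]$ and $c_k\ne0$.

Each distribution $\gamma_j\phi$ satisfies the same identity. It also vanishes on $E_j$, an interval longer than $\epsilon$. Solving the identity for the term with the largest shift extends this interval to the right by a fixed amount. Solving for the smallest shift extends it to the left. Thus $\gamma_j\phi=0$ on $\mathbb R$ for all $j$, and (H) gives $\Phi=0$. $\Box$

*Proof of Theorem 1.* By Lemma 5, $d(P)=r(J)-r(J\setminus P)$. So (1.5) gives the hypothesis of Proposition 1 for some $\delta>0$. Propositions 1 and 3 provide the schedule. For the last assertion, take the times $t_j^0$ in the desired order and sufficiently far apart. $\Box$

*Proof of Theorem 2.* By Lemma 5, $\tau_j^*=\kappa_j^*\ge0$ and $\tau^*(J)=r(J)=2L$. Propositions 2 and 3 give the first assertion. For the second, use consecutive intervals of lengths $\tau_j^*+(T-2L)/m$. $\Box$

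### 4.3 Proofs of the corollaries

*Proof of Corollary 1.* Hypothesis (H), with $T_0=2(a+l)$, is Theorem 1 of [AEZ]. We have $d(\{1,2\})=2L=2l+4a$. Parametrize the attached edge by $(0,l)$ and the ring by $(0,2a)$, both starting at the interior vertex, with $f_2$ acting at the end $x=0$ of the ring.

A mode with $\gamma_1\varphi=0$ has zero Cauchy data at the boundary vertex, so it vanishes on the attached edge. On the ring it is a multiple of $\sin\omega x$. The KN conditions require $\cos2\omega a=1$, that is, $\omega\in(\pi/a)\mathbb N$. Hence $d(\{2\})=2a$.

A mode with $\gamma_2\varphi=0$ equals $A\cos\omega x$ on the ring. If $A=0$, the KN conditions force $\varphi=0$. Otherwise continuity requires $\cos2\omega a=1$. The derivative along the attached edge then vanishes at $x=0$, and the boundary condition requires $\sin\omega l=0$. There is thus exactly one such mode for each $\omega\in(\pi/a)\mathbb N\cap(\pi/l)\mathbb N$. Hence $d(\{1\})=2\gcd(a,l)$.

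The last assertion is Theorem 2, with the interior control numbered first. $\Box$

*Proof of Corollary 2.* A loop $c$ carries the eigenfunctions $\sin(2\pi nx/l_c)$, extended by zero. Complete these loop eigenfunctions to an orthogonal eigenbasis. Under our assumptions, [AB, Theorem 1.6] states that the remaining members, apart from a set of density zero, are generic. This means that the eigenvalue is simple, the function is nonzero at every vertex, and all its outward derivatives at interior vertices are nonzero.

Every control sees a generic eigenfunction. Hence for $S\ne J$, up to an error $o(\Lambda)$, the sum in (1.4) counts only combinations of loop eigenfunctions. Such a combination vanishes at all vertices. For $j\in J_c$, it satisfies $\gamma_j\varphi=0$ exactly when it has no component on $c$. It follows that
$$d(S)=\sum_{c:\ J_c\subset S}l_c\qquad(S\ne J).$$
The sets $J_c$ are disjoint, and they are nonempty because $d(\emptyset)=0$. This reduces (1.5) to the stated inequalities. If there are no loops, then $\tau^*=(2L,0,\dots,0)$ for every numbering, and Theorem 2 applies. $\Box$

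## 5 Non-controllability

### 5.1 Proof of Theorem 3

Let $E$ be exact. Then (H) holds, so $d(\emptyset)=0$. Fix a nonempty $S$ with $d(S)>0$. Let $\{\varphi_n\}$ be the union of orthonormal bases of the spaces $V_\omega^S$, $\omega>0$, with frequencies $\omega_n$. The data $\Psi_n=(\varphi_n/\omega_n,\mathrm i\varphi_n)$ are orthogonal in $X$, and their norms are bounded above and below. Their outputs are
$$e_n=Y^0_E\Psi_n=(c_{nj}e^{\mathrm i\omega_nt})_{j\in J}.$$
Here $c_{nj}=0$ for $j\notin S$, and the $c_{nj}$ are bounded by Lemma 1.

By Lemma 2, $Y_E^0$ is semi-Fredholm. A compact operator has small norm on the span of a distant tail of an orthogonal sequence. So, after discarding finitely many $n$, there is $c>0$ with
$$\Big\|\sum a_ne_n\Big\|^2\ge c\sum|a_n|^2\tag{5.1}$$
for all finite sums.

Work in $\bigoplus_{j\in S}L^2(E_j)$. Let $\Pi$ be the orthogonal projection onto the span of the $e_n$ with $\omega_n\le\Lambda$, and let $n(\Lambda)$ be its rank. Let $h_{j,\xi}$ have $j$th component $e^{\mathrm i\xi t}$ and all other components zero. Plancherel's theorem gives
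$$2\pi\,n(\Lambda)=\sum_{j\in S}\int_{\mathbb R}\|\Pi h_{j,\xi}\|^2\,d\xi .$$

Fix $A>0$. For $-A\le\xi\le\Lambda+A$ we use $\|\Pi h_{j,\xi}\|^2\le|E_j|$. For the other $\xi$ we use the following consequence of (5.1):
$$\|\Pi h_{j,\xi}\|^2\le c^{-1}\sum_{\omega_n\le\Lambda}|\langle h_{j,\xi},e_n\rangle|^2\le C\sum_{\omega_n\le\Lambda}|\widehat{1_{E_j}}(\omega_n-\xi)|^2 .$$
We obtain
$$2\pi\,n(\Lambda)\le(\Lambda+2A)\sum_{j\in S}|E_j|+C\,n(\Lambda)\sum_{j\in S}\int_{|\xi|>A}|\widehat{1_{E_j}}(\xi)|^2\,d\xi .$$
Divide by $\Lambda$, let $\Lambda\to\infty$, and then let $A\to\infty$. This gives $d(S)\le\sum_{j\in S}|E_j|$. The last assertion is the case $S=J$. $\Box$

### 5.2 Dependence on the position of the intervals

Theorem 1 fails if one requires $R=0$. Let $\Omega=(0,L)$ and $q=0$, with a Neumann control at each end. Hypothesis (H) holds, and $d(\{1\})=d(\{2\})=0$. So $\tau=(3L/2,3L/2)$ satisfies (1.5).

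By d'Alembert's formula, $y_1$ is an arbitrary $2L$-periodic function in $L^2_{\rm loc}$, and $y_2(t)=y_1(t+L)$. For $E_1=(L,5L/2)$ and $E_2=(0,3L/2)$, both outputs therefore record the same part of one period. The kernel of $Y_E^0$ is infinite-dimensional, and by Lemma 2 this schedule is not exact. This is the covering obstruction of [AAL]. Theorem 1 shows that, on any graph satisfying (H), the failure of a schedule of intervals whose lengths satisfy (1.5) can be removed by bounded shifts of those intervals.
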